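# Sharp Log-Sobolev Constants of Landscapes without Spurious Local Minima and their Application to Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of minimizing $F:\mathbb R^d\to\mathbb R$ by Langevin Dynamics is governed by the Log-Sobolev constant $\alpha_\gamma$ of $e^{-\gamma F}$. Kinoshita and Suzuki (2022) state that $1/\alpha_\gamma=O(\gamma)$ for smooth dissipative weak Morse functions with a Lipschitz Hessian and a unique global minimizer. We prove that the worst case under these assumptions is $\Theta(\gamma^{(2d+1)/3})$ for every $d\ge2$. A single function with one stationary point attains this exponent, so their statement fails as written in each of these dimensions. For $C^\infty$ functions, the exact exponent is $(d+1)/2$. Our upper bounds also allow energy barriers, and give the optimal power of $\gamma$ in the spectral gap estimate of Holley, Kusuoka and Stroock on $\mathbb R^d$. Finally, the number of queries needed to reach a precision $\epsilon$ under the same assumptions is $\Theta(\epsilon^{-d/3})$, which is the cost of grid search.

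## 1 Introduction

### 1.1 Background and Organization

The gradient Langevin Dynamics (GLD) samples from the Gibbs distribution $\nu_\gamma\propto e^{-\gamma F}$, and becomes an optimization method when $\gamma$ is large. Kinoshita and Suzuki (2022), hereafter KS22, bounded the gradient complexity of two variance reduced versions, SVRG-LD and SARAH-LD, by a polynomial in $\gamma$ and $1/\alpha_\gamma$. For general dissipative functions, the available bound on $1/\alpha_\gamma$ is exponential in $\gamma$ (Raginsky et al., 2017).

To avoid this, KS22 add a Lipschitz Hessian, a unique global minimizer and the weak Morse condition. Their Property C.4 then asserts that $1/\alpha_\gamma=O(\gamma)$. For an average of $n$ functions, their Corollary 3.2 deduces a complexity of $\tilde O(n\epsilon^{-8}+\sqrt n\,\epsilon^{-11})$, with exponents independent of $d$.

These assumptions remove energy barriers, but they allow long and narrow valleys. We determine exactly how much such valleys can cost. Section 2 fixes the setting, Section 3 gives matching bounds on the Poincaré and Log-Sobolev constants, and Section 4 treats optimization. The proofs are in Appendices A to C.

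### 1.2 Contributions

Table 1 summarizes our bounds. They show that the polynomial growth announced in KS22 is real, but that its degree is linear in the dimension. We also show that no algorithm can avoid a dimension-dependent degree in $1/\epsilon$.

**Table 1.** Worst-case growth in $\gamma$ for fixed $d\ge2$ without energy barriers. Here $\kappa_\gamma$ is the Poincaré constant.

| Work | Major assumptions | $1/\kappa_\gamma$ | $1/\alpha_\gamma$ |
|---|---|---|---|
| Holley et al. (1989) | $C^\infty$, compact manifold | $O(\gamma^{5d-2})$ | |
| KS22, as stated | Lipschitz Hessian, weak Morse | $O(1)$ | $O(\gamma)$ |
| **This paper** | Lipschitz Hessian, weak Morse | $\Theta(\gamma^{2(d-1)/3})$ | $\Theta(\gamma^{(2d+1)/3})$ |
| **This paper** | the same and $C^\infty$ | $\gamma^{(d-1)/2+o(1)}$ | $\gamma^{(d+1)/2+o(1)}$ |

### 1.3 Other Related Works

The closest upper bound is that of Holley et al. (1989), and we follow their strategy of comparing a test function along paths in sublevel sets. Replacing a smooth function by polynomials on small cubes is Yomdin's method (Yomdin and Comte, 2004).

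Better bounds are known under quantitative non-degeneracy. Menz and Schlichting (2014) treat Morse functions. Chewi and Stromme (2024) and Gong et al. (2025) assume Polyak-Łojasiewicz inequalities, and Chen and Sridharan (2024) assume a Lyapunov function for the gradient flow.

The argument of KS22 is adapted from Li and Erdogdu (2023). The current version of that work requires null directions of the Hessian to consist of stationary points, and Capel et al. (2026) explicitly assume a lower bound on the gradient away from stationary points. Our examples contradict neither paper.

Our query bound combines the hidden bump of Nemirovski and Yudin (1983) with a hidden random path. The latter goes back to Aldous (1983), and hidden paths were used for stationary points by Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). Our path carries an arbitrarily small slope, so the full cost of grid search survives although there is only one stationary point.

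### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for a ball, $|S|$ for the volume of a set, and $f_S$ for the Lebesgue average of $f$ on $S$. For a symmetric matrix, $|H|=(H^2)^{1/2}$. The constants $c,C>0$ may change from line to line and never depend on $\gamma$. "Smooth" means $C^\infty$ in the constructions.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal E(f)=\int\|\nabla f\|^2d\nu_\gamma$. We define $\kappa_\gamma$ and $\alpha_\gamma$ as the largest constants such that
$$\kappa_\gamma\operatorname{Var}_{\nu_\gamma}(f)\le\mathcal E(f),\qquad \alpha_\gamma\operatorname{Ent}_{\nu_\gamma}(f^2)\le2\mathcal E(f)$$
for all bounded Lipschitz $f$. This is the normalization of KS22. In particular, $2\alpha_\gamma/\gamma$ is the optimal contraction rate in KL-divergence of GLD, $dX_t=-\nabla F(X_t)dt+\sqrt{2/\gamma}\,dB_t$.

Fix a global minimizer $x^*$ and normalize $F(x^*)=0$. The *critical depth* is
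$$D=\sup_x\Big(\inf_\Gamma\max_\Gamma F-F(x)\Big),$$
where $\Gamma$ ranges over the paths from $x$ to $x^*$.

### 2.2 Assumptions

**Assumption 1.** $\|\nabla^2F\|\le L$, and $\nabla^2F$ is $L'$-Lipschitz with $L'\ge1$.

**Assumption 2.** There are $M,b>0$ with $\langle\nabla F(x),x\rangle\ge M\|x\|^2-b$ for all $x$.

**Assumption 3 (weak Morse, unique minimizer).** The global minimizer is unique, and for some $\lambda^\dagger\in(0,1]$ the following holds. Each non-zero Hessian eigenvalue at a stationary point has modulus at least $\lambda^\dagger$. Each stationary point other than $x^*$ has a Hessian eigenvalue at most $-\lambda^\dagger$.

Our examples belong to the class $\mathcal U_d$ of $C^3$ functions that have exactly one stationary point and satisfy Assumptions 1 and 2 with suitable constants depending only on $d$. Their Hessian at $x^*$ is $I$ or $0$. With $f_1=\dots=f_n=F$, they therefore satisfy all six assumptions of KS22 with $\lambda^\dagger=1$.

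## 3 Main Results

### 3.1 Upper Bounds

**Theorem 1.** *Under Assumptions 1 and 2, there is $C=C(d,L,L',M,b)$ such that for all $\gamma\ge1$,*
$$\frac1{\kappa_\gamma}\le C\gamma^{p}e^{\gamma D},\qquad\frac1{\alpha_\gamma}\le C\gamma^{p+1}e^{\gamma D},\qquad p=\frac{2(d-1)}3.$$
*If moreover $F\in C^\infty$, the same holds for every $p>(d-1)/2$, with $C$ depending on $F$ and $p$.*

**Corollary 1.1.** *Under Assumptions 1 to 3, $D=0$. Hence $1/\alpha_\gamma\le C\gamma^{(2d+1)/3}$ for all $\gamma\ge1$.*

**Proof Sketch.** On cubes of side $r=\gamma^{-1/3}$, the function $\gamma F$ is quadratic up to a bounded error. A valley may visit $r^{-d}$ cubes, and it may be as narrow as $\gamma^{-1/2}$. The sharp exponent comes from showing that these two effects cannot occur together. A transversal curvature $t\ge r$ multiplies the cost of crossing a cube by $(t/r)^{1/2}$, but it can occur in only a fraction $r/t$ of the cubes.

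### 3.2 Matching Lower Bounds

**Theorem 2.** *Let $d\ge2$ and $p=2(d-1)/3$.*

*(a) There is $c=c(d)>0$ such that, for every sufficiently large $\gamma$, some $F\in\mathcal U_d$ with $\nabla^2F(x^*)=I$ satisfies*
$$1/\kappa_\gamma\ge c\gamma^p,\qquad1/\alpha_\gamma\ge c\gamma^{p+1}.$$

*(b) For every positive function $\omega(\gamma)\to0$, there is a single $F\in\mathcal U_d$ with $\nabla^2F(x^*)=0$ such that, along a sequence $\gamma\to\infty$,*
$$1/\kappa_\gamma\ge\omega(\gamma)\gamma^p,\qquad1/\alpha_\gamma\ge\omega(\gamma)\gamma^{p+1}.$$

*(c) Statement (b) holds with $F\in C^\infty$ if $p$ is replaced by $(d-1)/2$.*

Part (a) matches Theorem 1 up to a constant factor, even among Morse functions with a perfectly conditioned minimizer. Consequently, the temperature below which a better bound holds cannot be controlled by $d,L,L',M,b$ and $\lambda^\dagger$.

**Remark 1.** Parts (b) and (c) contradict Property C.4 of KS22. Their Lemmas D.5 and D.7 bound all Hessian eigenvalues at a stationary point away from zero, whereas the assumption concerns only the non-zero ones. Their sampling theorems and their Theorem 3 do not use these lemmas.

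**Proof Sketch.** We dig a valley of width $r$ and length $r^{1-d}$ into a plateau. At this width, a Lipschitz Hessian only allows walls of height $O(1/\gamma)$, which GLD crosses easily. We therefore follow a Peano curve with gaps, in the manner of Osgood (1903). Few walls then separate distant parts of the valley, and these few can be made thick and high. An arbitrarily small tilt removes all stationary points from the plateau.

## 4 Applications to Non-Convex Optimization

Consider an average of $n$ functions as in KS22, and treat $d,L,L',M,b$ as constants. With $\gamma=\Theta(\epsilon^{-2})$ and a Gaussian initialization, their Theorem 3 reaches $\mathbb EF(X_k)\le\epsilon$ using $\tilde O\big((n+\sqrt n\,\epsilon^{-1}\alpha_\gamma^{-1})\gamma^2\alpha_\gamma^{-2}\big)$ gradients. Substituting Corollary 1.1 gives a corrected form of their Corollary 3.2.

**Corollary 1.2.** *Under the assumptions of Corollary 3.2 of KS22, SVRG-LD and SARAH-LD have gradient complexity $\tilde O\big(n\epsilon^{-(8d+16)/3}+\sqrt n\,\epsilon^{-(4d+7)}\big)$.*

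The degree must be linear in $d$ for every method. Consider a randomized algorithm that receives $\epsilon$, adaptively queries $(F,\nabla F,\nabla^2F)$ at no more than $q(\epsilon)$ points, and outputs $\hat X_\epsilon$.

**Theorem 3.** *Let $d\ge2$ and $q(\epsilon)=o(\epsilon^{-d/3})$. There are a sequence $\epsilon_k\to0$ and a distribution on $\mathcal U_d$ such that, for every such algorithm and almost every $F$,*
$$\mathbb E[F(\hat X_{\epsilon_k})\mid F]-F(x^*)>\epsilon_k\quad\text{for all large }k.$$
*Conversely, under Assumptions 1 and 2, $O(\epsilon^{-d/3})$ deterministic queries suffice to reach precision $\epsilon$.*

Thus Assumption 3 does not reduce the order of the query complexity. The hard function does not depend on $\epsilon$, so constants depending on $F$ do not help. For $d\ge34$, no algorithm attains the rate in Corollary 3.2 of KS22.

## 5 Discussion and Conclusion

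We determined the exact worst-case order of the Poincaré and Log-Sobolev constants under the weak Morse assumptions of KS22, together with the query complexity of optimization. An exponent independent of the dimension requires a further hypothesis, such as a lower bound on the gradient away from stationary points.

Our constants depend on $d$, and the exponents of Corollary 1.2 are not claimed to be optimal for those two algorithms. We also leave open the sharp form of Theorem 1 for $C^s$ functions with $3<s<\infty$. Our two constructions suggest $p=(d-1)\max\{2/s,1/2\}$.

## A Proof of Theorem 1 and Corollary 1.1

### A.1 Preparation for the Proof

We use three published facts.

**(F1)** If $K$ is a bounded convex set, then $\int_K|f-f_K|^2\le\operatorname{diam}(K)^2\int_K\|\nabla f\|^2$ (Payne and Weinberger, 1960; Bebendorf, 2003). Hence, for $S\subset K$,
$$|f_S-f_K|^2\le\frac{\operatorname{diam}(K)^2}{|S|}\int_K\|\nabla f\|^2.$$

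**(F2)** There is $C_1=C_1(d,s)\ge1$ with the following property. For a closed cube $Q$ of side $r$ and a polynomial $P$ of degree less than $s$, the set $Q\cap\{P\le0\}$ has at most $C_1$ components. Two points of a component are joined within it by a curve of length at most $C_1r$ (Yomdin and Comte, 2004, Chapter 4).

**(F3)** Let $\nabla^2F\succeq-LI$, $\int f^2d\nu_\gamma=1$ and $W_2=W_2(f^2\nu_\gamma,\nu_\gamma)$. The HWI inequality states that $\operatorname{Ent}(f^2)\le2W_2\sqrt{\mathcal E(f)}+\gamma LW_2^2/2$ (Otto and Villani, 2000). For any $f$ and $\bar f=f-\int fd\nu_\gamma$, Rothaus' lemma states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}(\bar f^2)+2\operatorname{Var}(f)$ (Bakry et al., 2014, Section 5.1).

Let $R_0^2=4(b+d)/M$ and $\mathcal B=B(0,R_0)$. The first lemma is a standard reduction, in the spirit of Cattiaux et al. (2010).

**Lemma A.1.** *For $\gamma\ge1$, we have $\int f^2d\nu_\gamma\le2\int_{\mathcal B}f^2d\nu_\gamma+C\mathcal E(f)$ and $1/\alpha_\gamma\le C(1+\gamma/\kappa_\gamma)$.*

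*Proof.* Integration by parts gives
$$\gamma\int\langle x,\nabla F\rangle f^2d\nu_\gamma=\int\big(d\cdot f^2+2f\langle x,\nabla f\rangle\big)d\nu_\gamma.$$
By Assumption 2 and Young's inequality,
$$\int\|x\|^2f^2d\nu_\gamma\le\frac{R_0^2}2\int f^2d\nu_\gamma+\frac4{\gamma^2M^2}\mathcal E(f).$$
The left side is at least $R_0^2\int_{\mathcal B^c}f^2d\nu_\gamma$, which proves the first claim.

Applied to a normalized $f$ and to $1$, the same inequality gives $W_2^2\le C+C\gamma^{-2}\mathcal E(f)$. The HWI inequality then yields $\operatorname{Ent}(f^2)\le C\mathcal E(f)+C\gamma\int f^2d\nu_\gamma$ for every $f$. Apply this to $\bar f$ and use Rothaus' lemma. ∎

By Assumption 2, $x^*\in\mathcal B$, so $F\le2LR_0^2$ on $\mathcal B$. Thus each $x\in\mathcal B$ is joined to $x^*$ in $\{F\le h(x)\}$, where
$$h(x)=\min\{F(x)+D+1/\gamma,\ 2LR_0^2\}.$$
Integrating Assumption 2 along rays gives $F(y)\ge M(\|y\|^2-R_0^2)/4$. All these sublevel sets therefore lie in a fixed ball $\mathcal B'$.

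**Lemma A.2.** *Let $s\ge3$ be an integer, let the derivatives of $F$ of order $s-1$ be locally Lipschitz, and set $r=\gamma^{-1/s}$. For each $x\in\mathcal B$, there are points $x=y_0,\dots,y_m=x^*$ in $\mathcal B'$ such that:*

1. *each closed cube of the grid $r\mathbb Z^d$ contains at most $2C_1$ of them;*
2. *consecutive points are joined by a curve of length at most $C_1r$ in $\{F\le h(x)+C/\gamma\}$.*

*Proof.* On each cube $Q$ meeting $\mathcal B'$, a Taylor polynomial $P_Q$ of degree $s-1$ satisfies $|F-P_Q|\le\delta:=C/\gamma$. The set $Z_Q=Q\cap\{P_Q\le h(x)+\delta\}$ contains $Q\cap\{F\le h(x)\}$, and $F\le h(x)+2\delta$ on it.

Call the intersection of $\{F\le h(x)\}$ with a component of some $Z_Q$ a *class*. The classes are finitely many closed sets, and they cover a path from $x$ to $x^*$. Hence there is a sequence from $x$ to $x^*$ in which consecutive points share a class. A shortest such sequence has at most two points in each class. Both claims now follow from (F2). ∎

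In the next two lemmas, $s=3$, $r=\gamma^{-1/3}$, $g=\nabla F$ and $H=\nabla^2F$. The map $x\mapsto|H(x)|$ is $C$-Lipschitz, because the absolute value is 1-Lipschitz on symmetric matrices in the Frobenius norm (Bhatia, 1997). For a large constant $C_0$, define the convex set
$$K(x)=\Big\{x+z:\ \|z\|\le C_0r,\ \ \langle g(x),z\rangle+\tfrac12\langle z,|H(x)|z\rangle\le C_0r^3\Big\}.$$
By Taylor's theorem,
$$F\le F(x)+C/\gamma\quad\text{on }K(x).\tag{1}$$
Let $\mu(y)$ be the least $\mu\ge r$ with $\|(|H(y)|+\mu I)^{-1}g(y)\|\le2C_1r$, and put
$$w(y)=\det\big(I+|H(y)|/\mu(y)\big)^{1/2}.$$

**Lemma A.3.** *Let a curve of length at most $C_1r$ join $y$ to $y'$, and let $\Omega$ be the union of the sets $K(x)$ over its points $x$. Then*
$$|f_{K(y)}-f_{K(y')}|^2\le Cr^{2-d}w(y)\int_\Omega\|\nabla f\|^2.$$

*Proof.* Write $\mu=\mu(y)$ and $A=|H(y)|+\mu I$. The ellipsoid $E=\{z:\langle z,Az\rangle\le\mu r^2\}$ lies in the closed ball of radius $r$, and $|E|=cr^d/w(y)$. For $x$ on the curve, set
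$$v(x)=A^{-1}\big(g(y)+H(y)(x-y)\big).$$
Since $\|A^{-1}H(y)\|\le1$, the map $v$ is 1-Lipschitz and $\|v\|\le3C_1r$. If $\mu>r$, minimality gives $\|v(y)\|=2C_1r$, so $\|v\|\ge r$ along the curve. Whether $\mu=r$ or $\mu>r$, for $z\in E$ and $\zeta=z-v(x)$ we obtain
$$\langle Av,\zeta\rangle+\tfrac12\langle\zeta,A\zeta\rangle=\tfrac12\langle z,Az\rangle-\tfrac12\langle v,Av\rangle\le\tfrac\mu2(r^2-\|v\|^2)\le\tfrac12r^3.$$
Moreover, $\|g(x)-Av(x)\|\le Cr^2$ and $|H(x)|\preceq A+CrI$, with constants independent of $C_0$. For $C_0$ large enough, it follows that
$$E_x:=x-v(x)+E\subset K(x).$$

As $x$ runs along the curve, the center of $E_x$ travels a distance at most $2C_1r$. The gradient of $f_{E_x}$ with respect to that center has norm at most $|E|^{-1/2}\|\nabla f\|_{L^2(\Omega)}$. This gives the claimed bound for $|f_{E_y}-f_{E_{y'}}|^2$. Fact (F1) gives the same bound for $|f_{E_y}-f_{K(y)}|^2$ and $|f_{E_{y'}}-f_{K(y')}|^2$. ∎

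The weight $w$ can be as large as $r^{-d/2}$. The key point is that it is bounded on average.

**Lemma A.4.** *If $Y\subset\mathcal B'$ has at most $2C_1$ points in each grid cube, then $\sum_{y\in Y}w(y)\le Cr^{-d}$.*

*Proof.* For $y\in Y$, let $s_1\ge\dots\ge s_k$ be the eigenvalues of $|H(y)|$ that exceed $\mu(y)$. Choose $t_i\in\{r,2r,4r,\dots\}$ with $t_i\le s_i<2t_i$, and call $t=(t_1,\dots,t_k)$ the *type* of $y$. Then $w(y)\le C\prod_{i\le k}(t_i/r)^{1/2}$. We claim that the set $Y_t$ of points of type $t$ satisfies
$$\#Y_t\le Cr^{-d}\prod_{i\le k}\frac r{t_i}.\tag{2}$$
This implies the lemma, because $\sum_t\prod_{i\le k}(r/t_i)^{1/2}\le C$.

The case $k=0$ is immediate, so let $k\ge1$. For $y\in Y_t$, we have $g(y)=(|H(y)|+\mu(y)I)u$ with $\|u\|\le2C_1r$. Write $|H(y)|u=H(y)a(y)$ with $\|a(y)\|=\|u\|$. Since $\mu(y)<2t_k$,
$$\|a(y)\|\le Cr,\qquad\|g(y)-H(y)a(y)\|\le Crt_k.\tag{3}$$

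Put $\tau=1/(2L')$ and $t_{k+1}=r$. Fix $j\le k$ and $y_0\in Y_t$, and write $H_0=H(y_0)$. For $y,y'\in Y_t\cap B(y_0,\tau t_j)$, Assumption 1 and (3) give
$$\|g(y')-g(y)-H_0(y'-y)\|\le\tfrac{t_j}2\|y'-y\|,\qquad\|g(y)-H_0a(y)\|\le Crt_j,$$
and likewise for $y'$. Therefore
$$\big\|H_0\big(y'-y-a(y')+a(y)\big)\big\|\le\tfrac{t_j}2\|y'-y\|+Crt_j.$$
Let $\Pi$ project onto the top $j$ eigenvectors of $|H_0|$. Since $\|H_0z\|\ge t_j\|\Pi z\|$, we get $\|\Pi(y'-y)\|\le\frac12\|y'-y\|+Cr$, and hence
$$\|y'-y\|\le2\|(I-\Pi)(y'-y)\|+Cr.$$

The range of $I-\Pi$ has dimension $d-j$. Thus $Y_t\cap B(y_0,\tau t_j)$ splits into at most $C(t_j/t_{j+1})^{d-j}$ sets of diameter at most $Ct_{j+1}$. Each of them is covered by $C$ balls of radius $\tau t_{j+1}$ centered in $Y_t$.

Since $t_1\le L$, we can start from a cover of $Y_t$ by $Ct_1^{-d}$ balls of radius $\tau t_1$ centered in $Y_t$. Refining it for $j=1,\dots,k$ produces at most
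$$Ct_1^{-d}\prod_{j\le k}\Big(\frac{t_j}{t_{j+1}}\Big)^{d-j}=Cr^{-d}\prod_{j\le k}\frac r{t_j}$$
balls of radius $\tau r$. Each contains at most $C$ points of $Y$, which proves (2). ∎

### A.2 Main Proof

Write $\mathcal I=\int\|\nabla f\|^2e^{-\gamma F}dx$. By Lemma A.1, it suffices to find a number $a$ such that
$$\int_{\mathcal B}|f-a|^2e^{-\gamma F}dx\le C\gamma^pe^{\gamma D}\mathcal I.\tag{4}$$

*Proof of Theorem 1 for a Lipschitz Hessian.* Here $\gamma^p=r^{2-2d}$. Take $a=f_{K(x^*)}$. For $x\in\mathcal B$, apply Lemma A.3 to each link of the chain in Lemma A.2. The resulting sets $\Omega_i$ lie in $B(y_i,Cr)$, so they have bounded overlap. By (1), $F\le h(x)+C/\gamma$ on them. The Cauchy-Schwarz inequality and Lemma A.4 give
$$|f_{K(x)}-a|^2\le Cr^{2-d}\Big(\sum_iw(y_i)\Big)\sum_i\int_{\Omega_i}\|\nabla f\|^2\le Cr^{2-2d}e^{\gamma(F(x)+D)}\mathcal I.$$
Integrating against $e^{-\gamma F(x)}$ over $\mathcal B$ proves (4) with $f_{K(x)}$ in place of $f(x)$.

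To compare these two quantities, let $S(x)=B(x,r^3)$. The gradient of $F$ is bounded near $\mathcal B$. Hence $S(x)\subset K(x)$ for large $C_0$, and $\gamma F$ has bounded oscillation on $S(x)$. Integration along segments gives
$$\int_{\mathcal B}|f(x)-f_{S(x)}|^2e^{-\gamma F(x)}dx\le Cr^6\mathcal I.$$
By (F1) and (1),
$$|f_{S(x)}-f_{K(x)}|^2e^{-\gamma F(x)}\le Cr^{2-3d}\int_{B(x,C_0r)}\|\nabla f\|^2e^{-\gamma F}.$$
By Fubini's theorem, the integral of the right side in $x$ is at most $Cr^{2-2d}\mathcal I$. This proves (4). ∎

*Proof of Theorem 1 for $F\in C^\infty$.* Fix a large integer $s$. Let $r=\gamma^{-1/s}$, $\varrho=\gamma^{-1/2}$ and $\pi(x)=x-\nabla F(x)/(2L)$. For $\zeta=\pi(x)+z-x$, completing the square gives $\langle\nabla F(x),\zeta\rangle+L\|\zeta\|^2\le L\|z\|^2$. Therefore
$$F(x+t\zeta)\le F(x)+4L/\gamma\qquad(0\le t\le1,\ \|z\|\le2\varrho).\tag{5}$$
For fixed $t$ and $z$, the map $x\mapsto x+t\zeta$ is injective with Jacobian at least $2^{-d}$. Integrating along segments and changing variables, we obtain
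$$\int_{\mathcal B}|f(x)-f_{B(\pi(x),\varrho)}|^2e^{-\gamma F(x)}dx\le C\mathcal I.$$

Lemma A.2 gives a curve of length at most $Cr^{1-d}$ from $x$ to $x^*$ in $\{F\le h(x)+C/\gamma\}$. On its image under the Lipschitz map $\pi$, choose a shortest sequence $\pi(x)=u_0,\dots,u_m=\pi(x^*)$ with steps at most $\varrho$. Then $m\le Cr^{1-d}/\varrho$. Non-consecutive points are more than $\varrho$ apart, so the balls $B(u_i,2\varrho)$ have bounded overlap. Applying (F1) in these balls, followed by (5), gives
$$|f_{B(u_0,\varrho)}-f_{B(u_m,\varrho)}|^2\le Cm\varrho^{2-d}e^{\gamma(F(x)+D)}\mathcal I.$$
Thus (4) holds with $a=f_{B(x^*,\varrho)}$ and $p=(d-1)(1/2+1/s)$. Since $s$ is arbitrary, the claim follows. ∎

*Proof of Corollary 1.1.* Each component of an open sublevel set $\{F<h\}$ is bounded, and $F=h$ on its boundary. It therefore contains a local minimizer, which must be $x^*$ by Assumption 3. So all these sets are path connected, and $D=0$. ∎

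## B Proof of Theorem 2

In this appendix, constants depend only on $d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$, equals $0$ on $[1,\infty)$, and has negative derivative in between.

### B.1 Preparation for the Proof

Let $R=10\sqrt d$ and $\mathcal A=\{1\le\|x\|\le R\}$.

**Definition B.1.** A *wall* is a smooth $W:\mathbb R^d\to[0,\infty)$ that vanishes for $\|x\|\le1$, equals its maximum for $\|x\|\ge R$, and admits a tilt. A *tilt* is a smooth function $T$ on $\mathbb R^d\setminus\{0\}$ that equals $\|x\|$ outside $\mathcal A$, maps $\mathcal A$ into $[1,R]$, and satisfies $\nabla W+\delta\nabla T\ne0$ on $\mathcal A$ for every $\delta>0$.

For a wall $W$, let
$$\lambda(W,\beta)=\inf_f\frac{\int\|\nabla f\|^2e^{-\beta W}}{\int f^2e^{-\beta W}},$$
where $f$ ranges over the non-zero Lipschitz functions supported in $\mathcal A$.

**Lemma B.1 (labyrinth).** *For every large $\beta$, there is a wall $W_\beta$ with $\|W_\beta\|_{C^3}\le C$ and $\lambda(W_\beta,\beta)\le C\beta^{-2(d-1)/3}$.*

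*Proof.* **Step 1: the arc.** Suppose an arc joins two opposite corners of a box and stays in the box. To *triple* it in direction $k$ with gap $g$, place three copies in a row along that direction, at distance $g$ from each other. Reflect the middle copy in all the other coordinates. The end of each of the first two copies now faces the start of the next, and we join them by a segment called a *bridge*. The new arc joins opposite corners of the larger box.

Let $\Gamma_0$ be the diagonal of $[0,10]^d$. Obtain $\Gamma_j$ from $\Gamma_{j-1}$ by tripling in directions $1,\dots,d$ with gap $10j$, and say that the new bridges have level $j$. Then $\Gamma_j\subset[0,N_j]^d$, where $N_j=3N_{j-1}+20j$. Its length obeys $\ell_j=3^d\ell_{j-1}+10j(3^d-1)$. Hence
$$N_j\asymp3^j,\qquad\ell_j\asymp3^{dj},\qquad N_j\ge10(j+1).$$

Fix a large $J$. Write $N=N_J$ and $\ell=\ell_J$, and parametrize $\Gamma=\Gamma_J$ by arclength from the origin. The bounding cubes of the copies of $\Gamma_j$ are called *cubes of level $j$*. They form a product arrangement.

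For $0\le j\le J$, let $\mathcal P_j$ be the following sequence of closed boxes, some of them degenerate:

- first, the box $[-3N,-N]\times[-2N,0]^{d-1}$, whose center we call $x_0$;
- next, the segment from $-Ne_1$ to $0$;
- then, the cubes of level $j$ and the bridges of level greater than $j$, in their order along $\Gamma$.

By induction over the triplings, consecutive members share exactly one point and other pairs are disjoint. The endpoints of all their coordinate intervals lie in a $10(j+1)$-separated subset of $\mathbb R$. Therefore
$$\text{non-consecutive members of }\mathcal P_j\text{ are at }\ell^\infty\text{-distance at least }10(j+1).\tag{6}$$
The unions $P_j$ of these sequences increase with $j$.

We also have
$$|t-t'|\le C\,3^{d\|\Gamma(t)-\Gamma(t')\|}.\tag{7}$$
To see this, let $j=\lfloor\|\Gamma(t)-\Gamma(t')\|\rfloor$. The case $j\ge J$ is trivial. Otherwise, by (6), the two points lie in equal or consecutive members of $\mathcal P_j$. A bridge leaves its cube perpendicularly to a face, so $|t-t'|\le\ell_j+j+1$.

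**Step 2: nested balls.** For a box $Q=\prod_kI_k$ and $a\ge0$, define
$$\psi_{Q,a}(x)=1-\prod_{k=1}^d\chi\big(\operatorname{dist}(x_k,I_k)-a\big),\qquad U_j=\prod_{Q\in\mathcal P_j}\psi_{Q,j+1}.$$
The smooth function $U_j$ vanishes within $\ell^\infty$-distance $j+3/2$ of $P_j$, and equals $1$ at distance $j+2$ or more. Thus $\{U_j<1\}$ lies in the interior of $\{U_{j+1}=0\}$.

By (6), near any point at most two factors of $U_j$ differ from $1$, and their boxes share a point $y$. So the derivatives of $U_j$ up to order three are bounded by $C$. Moreover, $\langle\nabla U_j(x),x-y\rangle>0$ whenever $0<U_j(x)<1$. Hence $U_j$ has no critical value in $(0,1)$.

We claim that $\{U_j\le v\}$ is diffeomorphic to a closed ball for $0<v<1$. Shrink the last box homothetically to the point it shares with its predecessor, and then lower its parameter $a$ to $0$. Its factor now differs from $1$ only where the preceding factor vanishes, so it can be deleted. The argument above shows that $v$ stays a regular value during this deformation, so the compact sublevel set keeps its diffeomorphism type. Repeating this leaves a single box. Its sublevel set is strictly star-shaped, which proves the claim.

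**Step 3: the wall and its tilt.** Let $\sigma$ be smooth and non-decreasing, with $\sigma=0$ on $(-\infty,1/3]$ and $\sigma=1$ on $[2/3,\infty)$. Put
$$V=\sum_{j=0}^J\sigma(U_j),\qquad W(x)=N^{-3}V(x_0+Nx/2).$$
The gradients of the summands have disjoint supports, so $\|W\|_{C^3}\le C$. Also, $V=0$ on $B(x_0,N)$, and $V=J+1$ outside $B(x_0,4\sqrt dN)$.

The sets $\{U_j\le1/4\}$ and $\{U_j\le3/4\}$ form a strictly nested family of smooth balls. After rescaling, their boundaries lie inside $\mathcal A$. By the disc theorem (Palais, 1960), the region between two strictly nested smooth closed balls is diffeomorphic to $S^{d-1}\times[0,1]$.

Define $T=\|x\|$ outside $\mathcal A$ and near its boundary. On each rescaled shell $\{1/4\le U_j\le3/4\}$, let $T$ be an increasing affine function of $U_j$, with disjoint ranges in $(1,R)$ that increase with $j$. On the remaining product regions, extend $T$ with positive derivative along the interval factor. Then $\nabla T\ne0$, and $\nabla W$ is everywhere a non-negative multiple of $\nabla T$. So $T$ is a tilt.

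**Step 4: the test function.** We work before rescaling. Let $t(x)$ be the least parameter of a point of $\Gamma$ nearest to $x$. It vanishes on the negative orthant. Let $f_1$ be the convolution of $t/\ell$ with a smooth probability density supported in the unit ball. Multiply $f_1$ by a 1-Lipschitz cutoff that equals $1$ on $B(x_0,4\sqrt dN)$ and vanishes outside $B(x_0,5\sqrt dN)$, and call the result $f$. After rescaling, $f$ is supported in $\mathcal A$.

We claim that, for some constant $\Lambda$,
$$\|\nabla f\|^2\le\ell^{-2}e^{\Lambda(V+1)}.\tag{8}$$
Where $V=J+1$, this follows from $\|\nabla f\|\le C$ and $\ell\le C3^{dJ}$. Otherwise let $j=\lfloor V(x)\rfloor$. By nesting, $U_j(x)<1$, so $x$ lies within $C(j+1)$ of $P_j$. Every point of a cube of level $j$ lies within $C(j+1)$ of $\Gamma$, since its internal gaps have width at most $10j$. Two cases remain.

- If $x$ is within $C(j+1)$ of $\Gamma$, then so is every $y\in B(x,1)$, and its nearest points on $\Gamma$ are within $C(j+1)$ of $x$.
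- Suppose $x$ is within $C(j+1)$ of the negative orthant. A point $z\in\Gamma$ nearest to $y\in B(x,1)$ is at least as close to $y$ as the origin is. Hence $\|z\|^2\le2\langle y,z\rangle\le2\|y_+\|\|z\|$, where $y_+$ is the coordinatewise positive part. So $\|z\|\le C(j+1)$.

In both cases, (7) bounds the oscillation of $t$ on $B(x,1)$ by $e^{C(j+1)}$. This proves (8).

One third of the $3^{dJ}$ cubes of level $0$ belong to the last copy of the last tripling. On them $V=0$, and (7) gives $f\ge1/2$ for large $J$. Together with (8), this shows that for every $\Lambda'\ge\Lambda$,
$$\int f^2e^{-\Lambda'V}\ge cN^d,\qquad\int\|\nabla f\|^2e^{-\Lambda'V}\le CN^d\ell^{-2}.$$
Choose the largest $J$ with $\Lambda N^3\le\beta$, so that $N\asymp\beta^{1/3}$. Rescaling gives $\lambda(W,\beta)\le CN^2\ell^{-2}\le CN^{2-2d}$. ∎

**Lemma B.2 (channel).** *There is one wall $W$ with $\lambda(W,\beta)\le C\beta^{-(d-1)/2}$ for all $\beta\ge1$.*

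*Proof.* On $\{x_d>0\}$, use the coordinates $x'=(x_1,\dots,x_{d-1})$ and $\rho=\|x\|$. Let $\sigma_i(\rho)=1-\chi(\rho-i)$, which rises from $0$ to $1$ within $[i,i+1]$. Let $m_0$ be smooth, with $m_0(0)=0$, $m_0'>0$ on $[0,1)$ and $m_0=1$ on $[1,\infty)$. Let $m_1=1-\chi$. Define
$$m=(1-\sigma_5)\,m_0(\|x'\|^2)+\sigma_5\,m_1(\|x'\|^2),\qquad W=\sigma_3\cdot\big(1-(1-\sigma_7)(1-m)\big).$$
For $x_d\le0$, set $W=\sigma_3$. The result is smooth, since $m=1$ when $\|x'\|\ge1$.

We check that $T=\rho$ is a tilt. It suffices to show that $\partial_\rho W\ge0$ wherever $\nabla_{x'}W=0$. At such a point, either $\sigma_3(1-\sigma_7)=0$ or $\nabla_{x'}m=0$. The latter forces $m\in\{0,1\}$, and hence $\partial_\rho m=0$. In both cases the term containing $\partial_\rho m$ vanishes, and the other terms of $\partial_\rho W$ are non-negative.

Take $f=\sigma_4-\sigma_8$. On the chamber $\{6\le\rho\le7,\ \|x'\|^2\le1/2,\ x_d>0\}$, we have $f=1$ and $W=0$. On the support of $\nabla f$, either $W=1$ or $W=m_0(\|x'\|^2)\ge c\min\{\|x'\|^2,1\}$. A Gaussian integral in $x'$ finishes the proof. ∎

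### B.2 Main Proof

If $f$ is supported in a set of $\nu_\gamma$-measure at most $v\le1/2$, then the Cauchy-Schwarz and Jensen inequalities give
$$\operatorname{Var}(f)\ge\tfrac12\int f^2d\nu_\gamma,\qquad\operatorname{Ent}(f^2)\ge\log(1/v)\int f^2d\nu_\gamma.\tag{9}$$
Let $F_0$ be smooth and radial, zero on $B(0,R)$, with positive radial derivative for $\|x\|>R$, and equal to $\|x\|^2$ for large $x$. Let $u$ increase smoothly from $0$ to $1$, with $u'>0$ exactly on $(1/2,2R)$.

*Proof of (a).* Let $S_0$ be smooth and radial, equal to $\|x\|^2/2$ near $0$, with positive radial derivative for $0<\|x\|<1$, and constant for $\|x\|\ge1$. Take $W_\gamma$ and its tilt $T$ from Lemma B.1, and set
$$F=F_0+S_0+W_\gamma+\delta\,u(T),$$
where $0<\delta\le1/\gamma$ and $\delta\|u(T)\|_{C^3}\le1$.

The tilt excludes stationary points in $\mathcal A$. At every other non-zero point, the radial derivative is positive. Thus $F\in\mathcal U_d$ and $\nabla^2F(0)=I$.

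On $\mathcal A$, the function $\gamma F-\gamma W_\gamma$ has oscillation at most $1$. Comparison with $B(0,1/2)$ gives $\nu_\gamma(\mathcal A)\le Ce^{-c\gamma}$. By (9), $\kappa_\gamma\le C\lambda(W_\gamma,\gamma)$ and $\alpha_\gamma\le C\lambda(W_\gamma,\gamma)/\gamma$. Lemma B.1 concludes. ∎

*Proof of (b) and (c).* Let $S(x)=1-\chi(\|x\|)$ and $a_k=(2R)^{-k}$. For numbers $\beta_k$ chosen below, let $W_k$ be the labyrinth $W_{\beta_k}$ in case (b), and the channel in case (c). Let $T_k$ be its tilt. Define
$$G_k=S+W_k+\delta_ku(T_k),\qquad F(x)=F_0(x)+\sum_{k\ge0}\theta_kG_k(x/a_k),$$
where $0<\delta_k\le1/\beta_k$ and $\delta_k\|u(T_k)\|_{C^{k+3}}\le1$.

Choose $\theta_k\in(0,1]$, independently of all $\beta_j$, so that the $k$th term has norm at most $2^{-k}$. We use the $C^3$ norm in case (b) and the $C^{k+3}$ norm in case (c). Then $F$ has the required regularity and satisfies Assumptions 1 and 2. Each term vanishes near $0$, so $\nabla F(0)=0$ and $\nabla^2F(0)=0$.

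On $a_k\mathcal A$, only the $k$th term has a non-zero gradient, and its tilt excludes stationary points. At every other non-zero point, all terms are radial and non-decreasing, and either $F_0$ or one copy of $S$ has positive radial derivative. Hence $F\in\mathcal U_d$.

Put $\gamma_k=\beta_k/\theta_k$. On $a_k\mathcal A$, the function $\gamma_kF-\beta_kW_k(\cdot/a_k)$ has oscillation at most $1$. The values of $F$ there exceed those on $B(0,a_k/2)$ by at least $\theta_k$, so $\nu_{\gamma_k}(a_k\mathcal A)\le(2R)^de^{-\beta_k}$. For large $\beta_k$, (9) and Lemma B.1 or B.2 give
$$1/\kappa_{\gamma_k}\ge ca_k^2\theta_k^{p}\gamma_k^p,\qquad1/\alpha_{\gamma_k}\ge ca_k^2\theta_k^{p+1}\gamma_k^{p+1}.$$
Finally, take $\beta_k\ge k$ so large that $\omega(\gamma_k)\le ca_k^2\theta_k^{p+1}$. ∎

## C Proof of Theorem 3

### C.1 Preparation for the Proof

We construct a random block with parameters $m\in\mathbb N$ and $0<\eta\le\varrho\le1/20$. Let $z_0=0$, and let $z_1,\dots,z_m$ be independent and uniform in $B(0,1/2)$. Let $Z_j$ be the closed $\eta$-neighborhood of the segment $[z_{j-1},z_j]$.

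**Lemma C.1.** *For $d\ge2$ and $j\ge2$, $\sup_x\mathbb P(x\in Z_j)\le C\sqrt\eta$.*

*Proof.* The event $\|z_{j-1}-x\|\le2\sqrt\eta$ has probability at most $C\sqrt\eta$. Outside this event, $x\in Z_j$ forces $z_j$ into a cone with apex $z_{j-1}$ and aperture $O(\sqrt\eta)$. This has conditional probability at most $C\eta^{(d-1)/2}$. ∎

Let $\Psi_j$ be the time-one map of
$$\frac{dx}{d\tau}=\chi\Big(\frac{\|x-z_{j-1}-\tau(z_j-z_{j-1})\|}\eta\Big)(z_j-z_{j-1}).$$
This diffeomorphism is the identity outside $Z_j$, and it translates $B(z_{j-1},\eta/2)$ onto $B(z_j,\eta/2)$. Let $\Theta$ be a radial diffeomorphism about $z_m$ that dilates $B(z_m,\eta/2)$ onto $B(z_m,4\varrho)$ and is the identity outside $B(z_m,5\varrho)$. Put $\Psi=\Theta\circ\Psi_m\circ\dots\circ\Psi_1$.

Let $u_1,u_2$ increase smoothly from $-1$ to $0$, with positive derivative exactly on $(1,2)$ and $(3\eta/16,3/2)$ respectively. Define
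$$G(x)=\varrho^3u_1\big(\|x-z_m\|/\varrho\big)+\delta\,u_2\big(\|\Psi^{-1}(x)\|\big).$$
The derivatives of $\Psi^{-1}$ are bounded in terms of $m,\eta,\varrho$. Hence a deterministic $\delta>0$ ensures $\|G\|_{C^3}\le C(d)$.

On $B(z_m,4\varrho)$, we have $\|\Psi^{-1}(x)\|=\eta\|x-z_m\|/(8\varrho)$. The following properties are then immediate.

1. $G$ vanishes for $\|x\|\ge3/2$, and is radial and non-decreasing for $\|x\|\ge1$.
2. $\nabla G\ne0$ when $\|x\|\le1$ and $\|x-z_m\|>\varrho$. For $\varrho<\|x-z_m\|<2\varrho$, the gradient is a positive multiple of $x-z_m$.
3. $G$ equals its minimum $-\varrho^3-\delta$ on $\bar B(z_m,\varrho)$, and exceeds it by at least $\varrho^3$ outside $B(z_m,2\varrho)$.

### C.2 Main Proof

**The distribution.** Take independent blocks $G_k$ with parameters $m_k,\eta_k,\varrho_k$ and endpoints $z^{(k)}$. Set $y_0=0$, $\rho_0=1$, and
$$y_{k+1}=y_k+\rho_kz^{(k)},\qquad\rho_{k+1}=\rho_k\varrho_k,\qquad\epsilon_k=2^{-k-2}\rho_{k+1}^3,\qquad m_k=q(\epsilon_k)+1.$$
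Given $\rho_k$, the hypothesis on $q$ implies $m_k\varrho_k^d\to0$ as $\varrho_k\to0$. We can therefore choose deterministic $\varrho_k$, and then $\eta_k$, such that
$$m_k\big((10\varrho_k)^d+Cm_k\sqrt{\eta_k}\big)\le2^{-k},\tag{10}$$
with $C$ from Lemma C.1. Let $F_0$ be as in Appendix B.2, with $R$ replaced by $1$, and define
$$F(x)=F_0(x)+\sum_{k\ge0}2^{-k}\rho_k^3\,G_k\Big(\frac{x-y_k}{\rho_k}\Big).$$

The series converges in $C^3$, and the balls $\bar B(y_k,\rho_k)$ decrease to a point $x^*$. On $\bar B(y_k,\rho_k)\setminus\bar B(y_{k+1},\rho_{k+1})$, only terms $k$ and $k+1$ can have non-zero gradients. The first always does. By properties 1 and 2, the second points in the same direction wherever it is non-zero. Outside $\bar B(0,1)$, the radial derivative of $F$ is positive.

Every term is constant near $x^*$ and minimal there. Thus $F\in\mathcal U_d$ and $\nabla^2F(x^*)=0$. The value $F(x^*)$ is deterministic, so subtracting it reveals nothing. By property 3,
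$$F-F(x^*)\ge4\epsilon_k\quad\text{outside }B(y_{k+1},2\rho_{k+1}).\tag{11}$$

**The lower bound.** Run the algorithm with input $\epsilon_k$. Condition on its random seed and on the blocks before $k$. Work in the coordinates of block $k$, and drop the index $k$. Pad the run to $m-1$ queries, and regard the output as query number $m$.

For $1\le t\le m$, let
$$Z^{>t}=\bar B(z_m,5\varrho)\cup\bigcup_{j>t}Z_j.$$
Outside this closed set, all later blocks vanish and
$$G=\delta\,u_2\big(\|\Psi_1^{-1}\circ\dots\circ\Psi_t^{-1}(\cdot)\|\big).$$
So $F$ agrees there with a function $F^{(t)}$ determined by $z_1,\dots,z_t$.

Consider a fictitious run in which query $x_t$ is answered using $F^{(t)}$. Then $x_t$ depends only on $z_1,\dots,z_{t-1}$, whereas $Z^{>t}$ depends only on $z_t,\dots,z_m$. By Lemma C.1 and (10), with probability at least $1-2^{-k}$, no $x_t$ belongs to $Z^{>t}$. On this event the fictitious and true runs coincide, by induction on $t$. Therefore
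$$\mathbb P\big(\hat X_{\epsilon_k}\in B(y_{k+1},2\rho_{k+1})\big)\le2^{-k}.$$
The corresponding conditional probabilities given $F$ thus have a finite sum for almost every $F$. In particular, they are eventually at most $1/2$. By (11), the expected error is then at least $2\epsilon_k$.

**The upper bound.** Assumption 2 gives $\|x^*\|^2\le b/M$. Cover this ball by $O(\epsilon^{-d/3})$ cubes of side $c\epsilon^{1/3}$, and query their centers. On each cube, the quadratic Taylor polynomial approximates $F$ within $\epsilon/2$. Output a point minimizing these polynomials over their respective cubes. Its error is at most $\epsilon$. ∎
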